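# The Large-Penalty Limit of Distributed Gradient Clustering Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Gradient Clustering (DGC), due to Armacki, Bajović, Jakovetić and Kar, clusters data held by a network of users, with a penalty $\rho$ pulling the users' centers together. Its analysis concludes that, from a fixed initialization, the returned clustering settles once $\rho$ exceeds some finite $\rho_0$, and leaves the value of $\rho_0$ open. We show that this conclusion fails in general, and cannot be made quantitative when it holds, already for the $K$-means loss, two users and two clusters. First, we give eight points in the plane and an open set of initializations for which the output has no limit as $\rho\to\infty$. Second, we prove that whether the limit exists is undecidable, even with an oracle for the halting problem. Third, on instances where the clustering does settle, no computable function of the input bounds $\rho_0$. The last two results hold with a fixed number of samples in a fixed dimension, and on a class of networks that includes all even rings. Each individual large-penalty run is simple: every sample changes cluster at most once. The proof turns $\rho$ into a guess for the solution of a Diophantine equation, which the algorithm checks using its own consensus error.

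## 1 Introduction

In $K$-means clustering, a dataset $\mathcal D\subset\mathbb R^d$ of $N$ samples is summarized by centers $x(k)$ and clusters $C(k)$, chosen to make the cost

$$
\frac1{2N}\sum_{k\in[K]}\sum_{y\in C(k)}\|x(k)-y\|^2 \tag{1}
$$

small. Iterative methods look for a *Lloyd point*, at which every sample belongs to a nearest center and every center is the mean of its cluster.

When the samples are spread over a peer-to-peer network, each user can keep its own centers and pay a penalty for disagreeing with its neighbours. Armacki et al. (2024) develop this approach for a broad class of losses, under the name Distributed Gradient Clustering (DGC). For every penalty $\rho\ge1$, their method converges to a fixed point $\mathbf x_\rho$. The original problem is recovered as $\rho\to\infty$, but larger penalties slow the method down. One would therefore like to know a value $\rho_0$ beyond which increasing the penalty no longer changes the answer. *We show that such a value need not exist, that its existence cannot be decided, and that it cannot be bounded when it exists.*

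**Literature review.** Kar and Swenson (2019) introduced the penalized formulation for $K$-means. They proved that the *set* of its fixed points approaches the *set* of Lloyd points as $\rho\to\infty$. Armacki et al. (2024, Theorem 2) follow the particular fixed point reached from a given initialization. They bound the disagreement between users by $\mathcal O(1/\rho)$ and conclude that the clusters converge for finite $\rho$. Their Appendix B proposes an estimate of $\rho_0$ based on the assignment margin at the limit. The sequel (Armacki et al., 2026) studies initialization experimentally and refers to that analysis for the dependence on $\rho$. We know of no earlier counterexample to convergence in $\rho$.

For Lloyd's centralized method, the running time can be exponential (Vattani, 2011), and predicting the output is PSPACE-complete (Roughgarden and Wang, 2016). Those results concern one complicated run. In our instances each run is simple, and the difficulty lies in how the run depends on the penalty.

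Several ideas in our construction come from elsewhere. Richardson (1968) used one real variable to search through all candidate solutions of a Diophantine equation. Matiyasevich (1974) obtained non-computable bounds from equations with few solutions. Encoding numbers by firing times is standard for spiking neurons (Maass, 1996), and symmetric networks are known to simulate asymmetric ones (Šíma and Orponen, 2003). Lefaucheux et al. (2023) show that rounding makes reachability in linear systems undecidable. Our arithmetic is exact, but a similar role is played by the fact that samples change cluster only at integer times.

**Contributions.**

- We give two users, with four planar samples each, for which $\mathbf x_\rho$ keeps returning to two different Lloyd points as $\rho\to\infty$. This holds on an open set of initializations.
- We prove that convergence of $\mathbf x_\rho$ is $\Sigma^0_2$-hard to decide, with $K=2$ and with $N$ and $d$ fixed.
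- We prove that no algorithm bounds $\rho_0$, even under the promise that it is finite. Like the preceding result, this holds for every admissible rational step-size and every number of center updates per round.

**Paper organization.** Section 2 recalls the method, Section 3 constructs the instances, Section 4 states the results and Section 5 concludes. The Appendix contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The vector $x_i^t(k)$ is center $k$ of user $i$ in round $t$, and $\mathbf x^t$ stacks all centers. The set $W_e\subseteq\mathbb N$ is the one enumerated by Turing machine $e$. Iterated exponentials are $\exp_0(a)=a$ and $\exp_{j+1}(a)=2^{\exp_j(a)}$.

## 2 Problem formulation

There are $m$ users on a connected graph with Laplacian $L$. User $i$ has neighbours $\mathcal N_i$ and data $\mathcal D_i$. We use the $K$-means member of the DGC family, with uniform weights $1/N$ and $K=2$. In round $t$, user $i$ assigns each of its samples to the nearer of $x_i^t(1),x_i^t(2)$, forming clusters $C_i^{t+1}(k)$. All users then apply the update

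$$
x_i(k)\leftarrow x_i(k)-\alpha\sum_{j\in\mathcal N_i}\big(x_i(k)-x_j(k)\big)-\frac{\alpha}{\rho N}\sum_{y\in C_i^{t+1}(k)}\big(x_i(k)-y\big) \tag{2}
$$

$B\ge1$ times to obtain $\mathbf x^{t+1}$. DGC leaves tie-breaking unspecified, and we let a tied sample keep its label.

**Assumption 1.** The step-size does not depend on $\rho$ and satisfies $0<\alpha<1/(1+\|L\|)$.

Under Assumption 1, Theorem 1 of Armacki et al. (2024) applies for all $\rho\ge1$, so $\mathbf x_\rho=\lim_t\mathbf x^t$ exists. An *instance* consists of the local datasets and the initialization $\mathbf x^0$, neither of which depends on $\rho$.

**Assumption 2.** The step-size is rational, and $L\chi=\mu\chi$ for some $\chi\in\{-1,1\}^m$ and $\mu>0$.

**Remark 1.** Such a $\chi$ exists for two users, for regular bipartite graphs and for complete graphs of even order. This includes the ten-user ring used in the experiments of Armacki et al. (2024). Note that $\mu$ is an integer and $\sum_i\chi_i=0$.

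## 3 Proposed family of instances

We start with a small instance.

**Example 1.** Two users hold

$$
\mathcal D_1=\{(-15,0),(-15,0),(0,0),(56,0)\},\qquad
\mathcal D_2=\{(-15,0),(-15,0),(2,60),(2,-60)\}.
$$

Let $\Omega_\delta$ be the open set of initializations in which, for both users, $x_i^0(1)$ is strictly above the horizontal axis at distance less than $\delta$ from $(-16,0)$, and $x_i^0(2)$ is strictly below it at distance less than $\delta$ from $(14,0)$.

In this example the samples $(2,\pm60)$ reach the cluster boundary a fraction of a round apart. Depending on $\rho$, either they cross in the same round, or one crosses first and blocks the other.

Our general instances perform arithmetic with such timing effects. Under Assumptions 1 and 2, define

$$
\lambda=\Big(1-\frac{\alpha}{2m\rho}\Big)^B,\qquad
\nu=\Big(1-\alpha\mu-\frac{\alpha}{2m\rho}\Big)^B,\qquad
\epsilon=1-\lambda,\qquad
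\kappa=\frac{B\alpha\mu}{2m\mu\rho+1},
$$

and $\omega=(1-\alpha\mu)^{-B}>1$. Then $\epsilon=\Theta(1/\rho)$, $\kappa=\epsilon+\mathcal O(\epsilon^2)$ and $\nu=1/\omega+\mathcal O(\epsilon)$. A change of label produces a slow response in the network average and a small, fast response in the disagreement between users:

$$
S(t)=1-\lambda^{t_+},\qquad T(t)=\kappa(1-\nu^{t_+}).
$$

**Definition 1.** A *circuit* is a list of gates $r\in[n-1]$, the last of which is the *output*. Gate $r$ has the *field*

$$
g_r(t)=c_r+c_r'\lambda^t-c_r''\nu^t+F_{r0}T(t)+\sum_{1\le q<r}\big[A_{rq}S(t-t_q)+F_{rq}T(t-t_q)\big]. \tag{3}
$$

The coefficients are rational and independent of $\rho$, with $c_r''\in\{0,1\}$ and $g_r(0)<0$. The gate *fires* at $t_r=\inf\{t\in\mathbb N:g_r(t)>0\}$, which may be infinite. Gate $q$ is an *input* of $r$ if $(A_{rq},F_{rq})\ne(0,0)$.

**Definition 2.** A circuit is *orderly* at $\rho$ if no gate fires before one of its inputs and $\lambda^{t_r}\ge1/4$ for every finite $t_r$. It *accepts* $\rho$ if its output fires, and *rejects* $\rho$ otherwise.

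We turn a circuit into an instance in three steps.

**Closing gate.** Let $M$ be an integer exceeding four times the sum of the absolute values of all coefficients. Add a gate $n$ with

$$
c_n=2nM,\qquad c_n'=-16nM,\qquad A_{nq}=M\ \ (1\le q<n-1),\qquad A_{n,n-1}=-M,
$$

and all other coefficients zero. It will erase every trace of the computation except the output.

**Vectors.** Put $A_{r0}=c_r$ and $R=19nM$. We define vectors $a_0,\dots,a_n$, $b_0,\dots,b_n$, $u^0,v^0$, whose coordinates are indexed by pairs $(q,r)$ with $0\le q\le r\le n$. Entries not listed are zero.

| Coordinate | Entries |
|---|---|
| $(q,r)$, $q<r$ | $a_q=b_q=1$, $\ a_r=A_{rq}$, $\ b_r=B\alpha\mu F_{rq}$ |
| $(r,r)$, $r\ge1$ | $a_r=b_r=R$, $\ u^0=(c_r+c_r')/R$, $\ v^0=-c_r''/R$ |
| $(0,0)$ | $a_0=u^0=Q$ |

Here $Q$ is an integer exceeding the sum of the absolute values of all entries outside coordinate $(0,0)$.

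**Data and initialization.** User $i$ holds $\pm y_{i,0},\dots,\pm y_{i,n}$, where

$$
y_{i,r}=(a_r,\chi_ib_r)\quad(r\ge1),\qquad y_{i,0}=2(a_0,\chi_ib_0)+\sum_{r\in[n]}y_{i,r}.
$$

It starts from $x_i^0(1)=-x_i^0(2)=\frac2{n+1}(u^0,\chi_iv^0)$. Thus $N=2m(n+1)$ and $d=(n+1)(n+2)$.

## 4 Main results

### 4.1 Setting up the analysis

As in Armacki et al. (2024), $U_{\mathbf x}$ denotes the set of clusterings that assign each sample to a nearest center of its user.

**Definition 3.** The *settling penalty* of an instance is

$$
\rho_0=\inf\{\rho'\ge1:\ U_{\mathbf x_\rho}\text{ is the same for all }\rho\ge\rho'\},\qquad\inf\emptyset=\infty .
$$

**Remark 2.** Theorem 2 of Armacki et al. (2024) expresses convergence of the clusters as $U_{\mathbf x_\rho}\subseteq U_{\overline{\mathbf x}}$ for all large $\rho$ and some consensus fixed point $\overline{\mathbf x}$. If $\overline{\mathbf x}$ is unrestricted, this is vacuous for $K$-means, since placing all centers at the global mean makes every clustering optimal. The intended point, used in the proof, is $\overline{\mathbf x}=\lim_\rho\mathbf x_\rho$. Its existence is inferred there from the vanishing disagreement between users, and this is the step that fails. When the limit exists and has no ties, the threshold for the inclusion is the $\rho_0$ of Definition 3.

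### 4.2 Failure of convergence

**Theorem 1.** *Consider Example 1 with $B=1$ and $0<\alpha<1/3$. There is a $\delta>0$ such that, for every $\mathbf x^0\in\Omega_\delta$ and every tie-breaking rule, the centers of both users in $\mathbf x_\rho$ tend to*

$$
\big((-8,0),\,(56,0)\big)\qquad\text{and}\qquad\big((-\tfrac{29}3,10),\,(29,-30)\big)
$$

*along two sequences of penalties tending to infinity. These are Lloyd points without ties and with different partitions. In particular, $\mathbf x_\rho$ has no limit and $\rho_0=\infty$.*

**Remark 3.** Since $\Omega_\delta$ is open, a small random perturbation of the initialization does not restore convergence.

### 4.3 Undecidability and the settling penalty

After Theorem 1, one might hope to recognize the instances that settle and to bound $\rho_0$ on them. Neither is possible. The first step is that DGC runs orderly circuits exactly.

**Lemma 1.** *Let Assumptions 1 and 2 hold. The instance built from a circuit has two Lloyd points $\overline{\mathbf x}^+,\overline{\mathbf x}^-$, without ties and with different partitions, for which the following holds. Suppose that $\rho$ exceeds a constant depending only on $L,\alpha,B$, and that the circuit is orderly at $\rho$. Let $\overline{\mathbf x}$ be $\overline{\mathbf x}^+$ if the circuit accepts $\rho$, and $\overline{\mathbf x}^-$ otherwise. Then*

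$$
U_{\mathbf x_\rho}=U_{\overline{\mathbf x}},\qquad\|\mathbf x_\rho-\overline{\mathbf x}\|=\mathcal O(1/\rho).
$$

*Moreover, each sample changes cluster at most once, within the first $\mathcal O(\rho)$ rounds. This last constant does not depend on the circuit.*

**Theorem 2.** *Fix a graph, $\alpha$ and $B$ satisfying Assumptions 1 and 2. There are constants $N,d,c_0$ and an algorithm that maps each $e\in\mathbb N$ to an instance $I_e$, with $N$ samples in $\mathbb Q^d$ and description length $\mathcal O(\log(e+2))$, such that:*

1. *If $W_e$ is finite, then $\mathbf x_\rho$ converges and $\rho_0<\infty$. If $W_e$ is infinite, then $\mathbf x_\rho$ has no limit and $\rho_0=\infty$.*
2. *$\rho_0\ge a$ for every $a\in W_e$ with $a\ge e+c_0$.*
3. *The conclusions of Lemma 1 hold for every $\rho\ge c_0^{\,e+1}$.*

**Corollary 1.** *For rational instances with these fixed parameters, deciding whether $\mathbf x_\rho$ converges, or whether $\rho_0<\infty$, is $\Sigma_2^0$-hard. No algorithm outputs an upper bound on $\rho_0$ for every instance on which $\rho_0$ is finite, even if it may run forever on the others.*

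**Remark 4.** Whenever $I_e$ settles, its limit is $\overline{\mathbf x}^-$. This point, its assignment margin, and the radius of the data and initialization are all computable from $I_e$. Hence no computable formula in those quantities, such as the estimate in Appendix B of Armacki et al. (2024), bounds $\rho_0$.

**Remark 5.** The $\mathcal O(1/\rho)$ disagreement bound and the set convergence of Kar and Swenson (2019) are unaffected. In $I_e$, every large penalty yields a Lloyd partition of the joint data. The difficulty is *which* one it yields. The two candidates can differ in the cost (1) by any prescribed factor (Remark 7).

**Remark 6.** Unlike Theorem 1, Theorem 2 needs an exact initialization. Its constants $N$ and $d$ come from a universal Diophantine equation, and we have not tried to minimize them. Other tie-breaking rules are discussed in Remark 8.

## 5 Conclusion

As the penalty grows, DGC approaches the set of Lloyd points, but it need not select one of them. Whether it does so is undecidable, and the penalty at which it does so has no computable bound. A guarantee that the output settles at a specified penalty therefore needs assumptions beyond those of the DGC framework. All our datasets contain exact algebraic coincidences, and we leave open whether the limit exists almost surely when both the data and the initialization are randomly perturbed.

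## References

- A. Armacki, D. Bajović, D. Jakovetić, S. Kar (2024). A unified framework for center-based clustering of distributed data. arXiv:2402.01302.
- A. Armacki, H. Sharma, D. Bajović, D. Jakovetić, M. Chakraborty, S. Kar (2026). Distributed gradient clustering: convergence and the effect of initialization. arXiv:2603.20507.
- H. Gaifman, C. Dimitracopoulos (1982). Fragments of Peano's arithmetic and the MRDP theorem. In *Logic and Algorithmic*, Monographies de L'Enseignement Mathématique 30.
- P. Hájek, P. Pudlák (1993). *Metamathematics of First-Order Arithmetic*. Springer.
- S. Kar, B. Swenson (2019). Clustering with distributed data. arXiv:1901.00214.
- E. Lefaucheux, J. Ouaknine, D. Purser, M. Sharifi (2023). Model checking linear dynamical systems under floating-point rounding. *TACAS*. arXiv:2211.04301.
- W. Maass (1996). Lower bounds for the computational power of networks of spiking neurons. *Neural Computation* 8.
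- Yu. Matiyasevich (1974). Existence of noneffectivizable estimates in the theory of exponential Diophantine equations. *Zapiski Nauchnykh Seminarov LOMI* 40.
- R. Parikh (1971). Existence and feasibility in arithmetic. *Journal of Symbolic Logic* 36.
- D. Richardson (1968). Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic* 33.
- T. Roughgarden, J. Wang (2016). The complexity of the k-means method. *ESA*.
- J. Šíma, P. Orponen (2003). Continuous-time symmetric Hopfield nets are computationally universal. *Neural Computation* 15.
- R. Soare (1987). *Recursively Enumerable Sets and Degrees*. Springer.
- A. Vattani (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* 45.

## Appendix A: Introduction

Appendix B.1 proves Theorem 1, and the symbols introduced there are local to it. Appendix B.2 proves Lemma 1. Appendix B.3 builds the arithmetic gates, and Appendix B.4 assembles them to prove Theorem 2 and Corollary 1.

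## Appendix B: Missing proofs

### B.1 Proofs from Section 4.2

Put $\gamma=\alpha/(16\rho)$, and let $\rho\to\infty$. For a sample $y$ of user $i$, write

$$
D_y=\|x_i(2)-y\|^2-\|x_i(1)-y\|^2 .
$$

The sample goes to cluster 1 if $D_y>0$ and to cluster 2 if $D_y<0$.

**Lemma 2.** *Hold the clusters fixed, with cluster $k$ containing $n_k\ge1$ samples in total, of mean $c_k$. Suppose that both $k$-th centers start within $\mathcal O(\gamma)$ of $z_k$, and that the first increment of user $i$ minus that of the other user is $2\gamma\Delta_k+\mathcal O(\gamma^2)$. Then, uniformly in $\tau\in\mathbb N$, the displacement of $x_i(k)$ after $\tau$ rounds is*

$$
(1-e^{-n_k\gamma\tau})(c_k-z_k)+\gamma\Delta_k\sum_{j=0}^{\tau-1}(1-2\alpha)^j+\mathcal O\big(\gamma\min\{1,\gamma\tau\}\big). \tag{4}
$$

*For the other user, replace $\Delta_k$ by $-\Delta_k$.*

*Proof.* Let $n_{ik}$ be the local cluster sizes. Each round multiplies the pair of increments by

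$$
M_k=I-\alpha L-2\gamma\,\mathrm{diag}(n_{1k},n_{2k}).
$$

This matrix has eigenvalues $1-n_k\gamma+\mathcal O(\gamma^2)$ and $1-2\alpha+\mathcal O(\gamma)$, with eigenvectors $(1,1)+\mathcal O(\gamma)$ and $(1,-1)+\mathcal O(\gamma)$. The consensus terms cancel in the average of the two first increments, which therefore equals $\gamma n_k(c_k-z_k)+\mathcal O(\gamma^2)$. Summing the two geometric series gives (4). ∎

We apply the lemma just after a reassignment at user $i$, at a time when the users' increments would otherwise have agreed up to $\mathcal O(\gamma^2)$. Then $\Delta_k$ is the sum of $y-z_k$ over the samples gained by cluster $k$, minus the same sum over the samples lost.

We also need the following consequence for a sample $y$ of user $i$.

> $(*)$ Suppose that $D_y$ has a strictly positive derivative along each closed segment from $z_k$ to $c_k$, and a non-negative derivative at $(z_1,z_2)$ in the direction $(\Delta_1,\Delta_2)$. Then $D_y$ exceeds its starting value for all $\tau\ge1$. The same holds with all signs reversed.

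Indeed, $D_y$ is quadratic. The first term of (4) raises it by at least a constant times $\min\{1,\gamma\tau\}$. The first-order contribution of the second term is non-negative. All remaining terms are $\mathcal O(\gamma\min\{1,\gamma\tau\})$.

*Proof of Theorem 1.* The run has three phases.

**Phase 1: the origin changes cluster.** Initially, cluster 1 consists of the four copies of $(-15,0)$, and every local cluster has two samples. The joint means are $(-15,0)$ and $(15,0)$. The local means of cluster 2 are $(28,0)$ and $(2,0)$.

Let $\delta_k=(-1,0)+\mathcal O(\delta)$ be the average initial offset of center $k$ from its joint mean. Put $\theta=(1-4\gamma)^t$ and $\eta=13/(8\rho+1)$. Solving (2) for the average and the difference of the users gives

$$
x_i^t(1)=(-15,0)+\theta\delta_1\pm f_1,\qquad
x_i^t(2)=(15\pm\eta,0)+\theta\delta_2\pm f_2, \tag{5}
$$

with the upper signs for user 1 and $\|f_k\|\le(\delta+\eta)(1-2\alpha-4\gamma)^t$.

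For small $\delta$, every sample other than the origin keeps its label with a constant margin. Let $-b$ be the first coordinate of $\delta_1+\delta_2$, so that $b=2+\mathcal O(\delta)$. At the origin,

$$
D_{(0,0)}=30(\eta-b\theta)+\mathcal O\big(\delta\theta^2+\gamma\theta+\gamma^2+\|f_1\|+\|f_2\|\big).
$$

This is negative while $\theta\ge\eta$. Afterwards the $f_k$ are exponentially small in $\rho$, and $\theta$ changes by $\mathcal O(\gamma^2)$ per round. Thus the origin joins cluster 1 when $\theta=\eta/b+\mathcal O(\gamma^2)$, under any tie rule.

The state at that time is $\xi(\rho)+\mathcal O(\gamma^2)$, where $\xi(\rho)$ is (5) with $\theta=\eta/b$ and $f_k=0$. Note that $\xi$ is continuous in $\rho$.

**Phase 2: the samples $y_\pm=(2,\pm60)$ reach the boundary.** Restart the clock. Lemma 2 applies at user 1 with

$$
n_1=5,\quad n_2=3,\quad z_1=(-15,0),\quad z_2=(15,0),\quad c_1=(-12,0),\quad c_2=(20,0),
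$$

and $\Delta_1=\Delta_2=(15,0)$. By $(*)$, the origin stays in cluster 1. The other samples on the axis have constant margins.

Write $D_{y_\pm}=\phi\pm\psi$, where $\psi$ is $120$ times the vertical coordinate of $x_2(1)-x_2(2)$. By (4),

$$
\phi=\bar\phi(\gamma\tau)+\mathcal O(\gamma),\qquad
\bar\phi(s)=(18-5e^{-3s})^2-(14+3e^{-5s})^2 .
$$

The function $\bar\phi$ is increasing and has a unique zero $s_0>0$, with $\phi_0=\bar\phi'(s_0)>0$.

The vertical coordinates of the samples in each local cluster sum to zero. The vertical coordinates of the centers are therefore multiplied by $M_k$ in each round, and $\psi=\mathcal O(\gamma)$ throughout. For $\tau=s_0/\gamma+\mathcal O(1)$,

$$
\psi=\frac{120\eta}{b}\big(\delta_1^{\rm v}e^{-5s_0}-\delta_2^{\rm v}e^{-3s_0}\big)+\mathcal O(\gamma^2)=(\psi_0+o(1))\gamma,
$$

where $\delta_1^{\rm v}>0>\delta_2^{\rm v}$ are the vertical offsets. Hence $0<\psi_0=\mathcal O(\delta)$. Choose $\delta$ so that $\psi_0<\phi_0/2$ throughout $\Omega_\delta$.

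Now start the same affine iteration exactly at $\xi(\rho)$, and extend it to real $\tau$ using powers of the positive definite matrices $M_k$. Since $\|M_k\|\le1$, it stays within $\mathcal O(\gamma^2)$ of the true run at integer times. By the spectral decomposition in Lemma 2, its $\phi$ has a unique zero $\tau^*(\rho)=s_0/\gamma+\mathcal O(1)$, near which the derivative is $(\phi_0+o(1))\gamma$. This zero is simple, so $\tau^*$ is continuous for large $\rho$.

In the true run, therefore,

$$
D_{y_\pm}=\gamma\big(\phi_0(\tau-\tau^*)\pm\psi_0+o(1)\big)\qquad\text{for }\tau=\tau^*+\mathcal O(1),
$$

and both quantities are negative earlier. Since $\tau^*$ is continuous and tends to infinity, it takes every large integer and half-integer value. If $\tau^*$ is a half-integer, both samples join cluster 1 in round $\tau^*+\frac12$. If $\tau^*$ is an integer, $y_+$ alone joins it in round $\tau^*$.

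**Phase 3: no further label changes.** Lemma 2 applies at user 2 with $z_1=(l,0)$ and $z_2=(4-l,0)$, where $l=-12-3e^{-5s_0}\in(-15,-12)$.

If both samples have moved, then $c_1=(-8,0)$ and $c_2=(56,0)$. Both segments and both vectors $\Delta_k$ point to the right. By $(*)$, the samples $y_\pm$ stay in cluster 1.

If only $y_+$ has moved, then $c_1=(-\frac{29}3,10)$ and $c_2=(29,-30)$, with $\Delta_1=y_+-z_1$ and $\Delta_2=z_2-y_+$. In each coordinate, the segments and the $\Delta_k$ move center 1 towards $y_+$ and center 2 away from it. So $y_+$ stays in cluster 1.

For $y_-$ we have

$$
\langle z_1-y_-,c_1-z_1\rangle\ge600-17\cdot\tfrac{16}3>0,\qquad
\langle c_2-y_-,c_2-z_2\rangle\le27\cdot13-900<0 .
$$

By convexity, its distance to center 1 increases along the whole first segment, and its distance to center 2 decreases along the whole second segment. Moreover,

$$
\langle z_1-y_-,\Delta_1\rangle=-\langle z_2-y_-,\Delta_2\rangle=3600-(2-l)^2>0 .
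$$

By $(*)$ with signs reversed, $y_-$ stays in cluster 2.

In both cases, the samples $(-15,0)$, $(0,0)$, $(56,0)$ are within $12$, $15$, $41$, respectively, of every point on their own center's segment. They are at least $31$, $16$, $64$ away from the other segment. Hence no label changes again, and (4) shows that the final centers are $c_k+\mathcal O(\gamma)$. ∎

### B.2 Proof of Lemma 1

Take $\rho$ so large that $\kappa\le2\epsilon$, and that $\nu^t\le\epsilon$ whenever $\lambda^t<1/4$. Extend $A$ and $F$ symmetrically, with $A_{rr}=\|a_r\|^2\ge R^2$ and $F_{rr}=\|b_r\|^2/(B\alpha\mu)\ge0$.

**The trajectory.** We show by induction on $t$ that $x_i^t(1)=-x_i^t(2)=\frac2{n+1}(u^t,\chi_iv^t)$, where

$$
u^t=\lambda^tu^0+\sum_{q=0}^nS(t-\hat t_q)\,a_q,\qquad
v^t=\nu^tv^0+\frac1{B\alpha\mu}\sum_{q=0}^nT(t-\hat t_q)\,b_q . \tag{6}
$$

Here $\hat t_0=0$, and for $r\ge1$, $\hat t_r$ is the first time at which $h_r(t)=\langle u^t,a_r\rangle+\langle v^t,b_r\rangle$ is positive. By the choice of the vectors, (6) gives

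$$
h_r(t)=c_r+c_r'\lambda^t-c_r''\nu^t+F_{r0}T(t)+\sum_{q\in[n]}\big[A_{rq}S(t-\hat t_q)+F_{rq}T(t-\hat t_q)\big]. \tag{7}
$$

Assume (6) up to time $t$. Since the centers are opposite, the sign of $h_r$ determines the labels of $\pm y_{i,r}$ at every user. The sample $y_{i,0}$ belongs to cluster 1. Indeed, coordinate $(0,0)$ contributes $2Q^2$ to its inner product with $(u^t,\chi_iv^t)$, while the other coordinates together contribute less than $2Q^2$ in absolute value.

Over any $j$ consecutive rounds,

$$
\text{each of }\ \lambda^t,\quad S(t-\hat t_q),\quad \tfrac12T(t-\hat t_q)\ \text{ changes by at most }S(j). \tag{8}
$$

The terms $-c_r''\nu^t$ and $F_{rr}T(t-\hat t_r)$ are non-decreasing. Hence, whenever $\hat t_r+j\le t$,

$$
h_r(\hat t_r+j)\ge h_r(\hat t_r)+(R^2-19nM)S(j)>0, \tag{9}
$$

so no sample ever moves back.

Cluster 1 of user $i$ thus consists of $y_{i,0}$, the $y_{i,r}$ with $\hat t_r\le t$, and the $-y_{i,r}$ with $\hat t_r>t$. It has $n+1=N/(2m)$ samples, whose sum is $2\sum_{q:\hat t_q\le t}(a_q,\chi_ib_q)$. Cluster 2 is its negative. Applying (2) $B$ times and using $L\chi=\mu\chi$ gives (6) at time $t+1$.

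**The run follows the circuit.** Until the closing gate fires, $h_n(t)$ differs from $2nM(1-8\lambda^t)$ by less than $nM$. So it does not fire while $\lambda^t\ge1/4$, and it has fired once $\lambda^t\le1/16$.

We claim that for $t\le\hat t_n$ and $r<n$, we have $\hat t_r=t$ exactly when $t_r=t$. Suppose this holds before time $t$, and consider a gate $r$ that has not fired before $t$. By orderliness, no gate with input $r$ has fired before $t$ either. Every term of (7) with $q\ge r$ therefore vanishes. Thus $h_r(t)=g_r(t)$, which proves the claim. By orderliness again, all finite $t_r$ are smaller than $\hat t_n$.

**After the closing gate.** For $r<n$, the terms of (7) other than those with $q\in\{r,n\}$ have total absolute value less than $M/2$. Every gate $r<n-1$ has therefore fired once $S(t-\hat t_n)\ge1/2$, which happens within $\mathcal O(\rho)$ rounds.

Suppose that the output has not fired by time $\hat t_n$. By (8) and $\nu^{\hat t_n}\le\epsilon$, as long as it has not fired,

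$$
h_{n-1}(\hat t_n+j)\le h_{n-1}(\hat t_n)-\tfrac M2S(j)\le0 . \tag{10}
$$

Hence it never fires.

The final set of fired gates is thus $[n]$ on acceptance and $[n]\setminus\{n-1\}$ on rejection. Define $\overline{\mathbf x}^\pm$ by giving every user the first center $\frac2{n+1}(a_0+\sum_ra_r,\,0)$, with the sum over the respective set, and the opposite second center. These are the means of the joint clusters, because $\sum_i\chi_i=0$.

At these points, the field of a fired gate is at least $R^2-19nM$, and that of an unfired output is at most $-M/2$. So both are Lloyd points without ties. Their partitions differ in whether $y_{i,n-1}$ lies with $y_{i,0}$. By (9) and (10), $\mathbf x_\rho$ has the same strict assignments as the corresponding point. By (6), it is at distance $\mathcal O(\kappa)$ from it. ∎

**Remark 7.** To separate the two costs, use $J$ identical output gates, all inhibited by the closing gate. Replace $\pm y_{i,0}$ by $J$ copies of $\pm y_{i,0}/J$, and the factor $2/(n+1)$ by $2/(n+J)$. Append a coordinate that equals $Q'$ on the $J$ output vectors and the $J$ copies of $y_{i,0}/J$, and is zero on the other $y_{i,r}$ and on the initial centers.

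This coordinate of the centers stays zero until the outputs fire, and afterwards it only reinforces the labels. So Lemma 1 still holds. With $\varphi=2J/(n+J)$, the costs (1) at $\overline{\mathbf x}^-$ and $\overline{\mathbf x}^+$ are $\frac12\varphi Q'^2+\mathcal O(1)$ and $\frac12\varphi(1-\varphi)Q'^2+\mathcal O(1)$ as $Q'\to\infty$. Since $n-J$ is fixed, $\varphi\to1$ as $J\to\infty$, and the ratio can be made arbitrarily large.

### B.3 Arithmetic with firing times

Here the number of gates is fixed and $\rho\to\infty$. We write $\log$ for the logarithm to base $\omega$, and put

$$
\Lambda=\log(1/\epsilon),\qquad s=1/\ln(1/\lambda)\sim1/\epsilon .
$$

A *timer* has field $1-p\lambda^t$, for a rational $p\in(1,2]$, and fires at $\lfloor s\ln p\rfloor+1$. Let $\tau$ be the firing time for $p=2$, and define the local time $\ell=t-\tau+1$. The *value* of a gate is the local time at which it fires, so this timer has value 1. For a gate of value $z\ge1$, possibly infinite, write

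$$
S_z=S(\ell-z),\qquad E_z=\nu^{(\ell-z)_+}.
$$

We specify all other fields as rational combinations of $1$, $\lambda^t$, the responses $S(t-t_q)$, $\kappa$ and $\kappa E_z$. To bring them into the form (3), write $\kappa E_z=\kappa-T(\ell-z)$, replace the constant $\kappa$ by $T(t)=\kappa-\kappa\nu^t$, and set $c_r''=1$. This subtracts $(1+o(1))\nu^t$ from the specified field and makes $g_r(0)<0$. The correction is negative, so it cannot cause a firing. For $\ell\ge1$ its size is $o(\epsilon)\nu^\ell$, which is absorbed by the error terms below.

All finite values of these gates will be $\mathcal O(\Lambda)$, by induction along the circuit. They therefore fire when $\lambda^t=\frac12+o(1)$, and for $\ell=\mathcal O(\Lambda)$ we may use

$$
S_z=\epsilon(\ell-z)_++o(\epsilon). \tag{11}
$$

**Lemma 3.** *For large $\rho$, the following gates behave as stated, and none fires before one of its inputs.*

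| Gate | Field | Behaviour |
|---|---|---|
| Constant, $2\le z\le\Lambda$ | $S_1-(z-\frac32)\kappa$ | has value $z$ |
| Sum | $S_z+S_{z'}-S_1-\frac\kappa2$ | has value $z+z'$ |
| Comparison | $\kappa\big[\frac{\omega+1}{2(\omega-1)}(E_{z+1}-E_z)-E_{z'}\big]$ | has value $z+1$ if $z'\le z<\infty$, and otherwise never fires |
| Conjunction | $\kappa\big[\frac12-\sum_jE_{z_j}\big]$ | has value $\max_jz_j+\mathcal O(1)$ |

*The input $z+1$ of a comparison is supplied by a sum gate.*

*Proof.* The first row follows from (11).

For the sum, the field is negative while $\ell\le\max\{z,z'\}$, because one of $S_z,S_{z'}$ vanishes and the other is at most $S_1$. This covers infinite inputs. For larger $\ell$, the field is $\epsilon(\ell-z-z'+\frac12+o(1))$.

For the comparison, put $\zeta=(1+1/\omega)/2$, which lies strictly between $1/\omega$ and $1$. The first term in the bracket is zero for $\ell\le z$. Afterwards it equals $(\zeta+o(1))\nu^{\ell-z-1}<1$. So the field is negative while $\ell\le\max\{z,z'\}$, and later equals

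$$
\kappa\nu^{\ell-z-1}\big(\zeta+o(1)-\nu^{z+1-z'}\big).
$$

This is positive exactly when $z\ge z'$.

For the conjunction, $E_{z_j}=1$ until input $j$ has fired, and it decays geometrically afterwards. ∎

The next gate measures a slow signal of order $\epsilon^2$, by waiting until the consensus error has decayed below it.

**Lemma 4 (probe).** *Let $w=\mathcal O(\Lambda)$ be a value. Let $G$ be a rational combination of $1$, $\lambda^t$ and responses $S(t-t_q)$ of gates that fire by local time $w$. Suppose that*

$$
G\le\tfrac23\epsilon\ \ \text{for }\ell\le w,\qquad G=\epsilon^2V\lambda^{\ell-1}\ \ \text{for }\ell\ge w,
$$

*where $V$ does not depend on $\ell$. The gate with field $G-\kappa E_w$ does not fire before its inputs. It never fires if $V\le0$. If $V$ is bounded below by a positive constant, its value is*

$$
w+1+\lfloor\Lambda-\log V+o(1)\rfloor . \tag{12}
$$

*Proof.* For $\ell\le w$ the field is at most $\frac23\epsilon-\kappa<0$. For $\ell>w$ it equals $\epsilon^2V\lambda^{\ell-1}-(1+o(1))\epsilon\nu^{\ell-w}$. If $V>0$, this is positive exactly when

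$$
(\lambda/\nu)^{\ell-w}>\frac{1+o(1)}{\epsilon V}.
$$

The hypotheses at $\ell=w$ give $\epsilon V\le\frac23+o(1)$, so the right side exceeds 1. Taking logarithms and using $\log(\lambda/\nu)=1+\mathcal O(\epsilon)$ gives (12). ∎

Products arise from the curvature of $S$. For finite values $z,z'$, use sum gates to form

$$
\Gamma(z,z')=S_{z+1}+S_{z'+1}-S_1-S_{z+z'+1}.
$$

This vanishes for $\ell\le1$. By (11), for $\ell=\mathcal O(\Lambda)$,

$$
-\epsilon\min\{z,z'\}-o(\epsilon)\le\Gamma(z,z')\le o(\epsilon). \tag{13}
$$

For all $\ell\ge z+z'+1$,

$$
\Gamma(z,z')=\lambda^{\ell-1}(\lambda^{-z}-1)(\lambda^{-z'}-1)=\epsilon^2\big(zz'+o(1)\big)\lambda^{\ell-1}. \tag{14}
$$

A *test* is a bounded group of gates, which *passes* if its last gate fires.

**Lemma 5.** *For finite values $z,z',z''$, there are:*

1. *a product test, which passes exactly when $zz'=z''$;*
2. *a growth test on $(z,z')$, which passes if $\log z'\le z-2$, and only if $\log z'\le z+2$;*
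3. *a gate with value $z_\Lambda\in[\Lambda,\Lambda+5]$.*

*Proof.* For part 1, take $w=z+z'+z''+1$ and probe the two signals

$$
G=\tfrac12\big[\Gamma(z,z')-\Gamma(z'',1)+\omega^{-4}\Gamma(1,1)\big],\qquad G'=\tfrac12\omega^{-2}\Gamma(1,1).
$$

By (13) and (14), Lemma 4 applies with

$$
V=\tfrac12(zz'-z''+\omega^{-4})+o(1),\qquad V'=\tfrac12\omega^{-2}+o(1).
$$

If $zz'<z''$, the first probe never fires. If $zz'=z''$, then $\log V=\log V'-2+o(1)$, so it fires strictly after the second. If $zz'>z''$, then $\log V\ge\log V'+2-o(1)$, so it fires strictly before the second. A comparison gate completes the test.

For part 2, probe $\Gamma(z',1)$ and $\Gamma(1,1)$ with $w=z'+2$. By (12), the resulting values $z_1,z_2$ satisfy $|z_2-z_1-\log z'|<2$. Test whether $z_1+z\ge z_2$.

For part 3, probe $\Gamma(1,1)$ with $w=3$. ∎

It remains to extract arbitrary integers from $\rho$. Divide each of the first $k$ odd primes by a power of two to obtain $p_1,\dots,p_k\in(1,2)$. Let $t_j$ be the firing time of the timer for $p_j$, and put

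$$
\theta_j=t_j-s\ln p_j\in(0,1].
$$

The $j$-th *guess* is the probe with $w=3$ and

$$
G=\tfrac12\big[1-S(t-t_j)-p_j\lambda^t\big]+\Gamma(1,1).
$$

The bracket is non-positive before $t_j$. From $t_j$ on, it equals $\lambda^{t-t_j}(1-\lambda^{\theta_j})\le\epsilon$. Since $\lambda^{\tau-t_j}=p_j/2+\mathcal O(\epsilon)$, Lemma 4 applies with $\epsilon V=(1+o(1))(\epsilon+p_j\theta_j/4)$. The guess thus always fires, with value

$$
4+\big\lfloor-\log(\epsilon+p_j\theta_j/4)+o(1)\big\rfloor\le\Lambda+5 . \tag{15}
$$

Put $z_*=4+\lceil\log8\rceil$, which does not depend on $k$.

**Lemma 6.** *For all large $Z$ and all integers $z_1,\dots,z_k\in[z_*,Z]$, there is an open interval of penalties $\rho\ge Z$ on which $Z\le\Lambda\le\omega^{7Z}$ and the guesses have values $z_1,\dots,z_k$.*

*Proof.* We use the Fourier proof of Kronecker's approximation theorem. Put

$$
\theta_j^*=4\omega^{7/2-z_j}/p_j\in[\omega^{-Z},\tfrac12],\qquad\eta=\omega^{-2Z},\qquad H=\lceil\eta^{-3}\rceil,
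$$

and consider

$$
\Phi(s)=\prod_{j\in[k]}\cos^{2H}\big(\pi(s\ln p_j+\theta_j^*)\big).
$$

Its frequencies are $\sum_jn_j\ln p_j$, with integers $|n_j|\le H$. The absolute values of its coefficients sum to 1, and its constant term is at least $(2H+1)^{-k}$.

Let $P$ be the product of the $k$ primes. Unless all $n_j$ vanish, $\prod_jp_j^{n_j}$ is a ratio of two distinct positive integers, each at most $P^H$. The corresponding frequency therefore has absolute value at least $P^{-H}$. Hence, for large $Z$, the mean of $\Phi$ over $[P^{2H},2P^{2H}]$ is at least

$$
(2H+1)^{-k}-P^{-H}>\exp(-1/\eta).
$$

If some $s\ln p_j+\theta_j^*$ is at distance at least $\eta$ from the integers, then $\Phi(s)\le\exp(-\pi^2H\eta^2)\le\exp(-1/\eta)$. So $|\theta_j-\theta_j^*|<\eta$ for all $j$ on some open subinterval. It corresponds to an interval of penalties, because $s$ increases continuously to infinity with $\rho$.

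On that interval, $\Lambda=2H\log P+\mathcal O(1)$. This gives $Z\le\Lambda\le\omega^{7Z}$, $\rho\ge Z$ and $\epsilon\le\eta$. Finally, (15) becomes $4+\lfloor z_j-\frac72+o(1)\rfloor=z_j$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

We use a bounded form of the Matiyasevich–Robinson–Davis–Putnam (MRDP) theorem. It follows from the provability of that theorem in $I\Delta_0+\exp$ (Gaifman and Dimitracopoulos, 1982) and Parikh's bounding theorem for this theory (Parikh, 1971; see Hájek and Pudlák, 1993).

**Fact.** *Let $\Theta(e,w)$ be an arithmetic formula with only bounded quantifiers. There are an integer polynomial $\Pi(e,w,v_1,\dots,v_l)$ and an integer $h\ge1$ such that $\Theta(e,w)$ holds exactly when $\Pi(e,w,\cdot)$ has a zero in $\mathbb N^l$. In that case, it has a zero whose entries are all at most $\exp_{h-1}(\max\{e,w\})$.*

*Proof of Theorem 2.* Choose a bounded formula $\vartheta$ such that $a\in W_e$ exactly when $\vartheta(e,a,b)$ holds for some $b$. For $a\in W_e$, let $w(e,a)$ be the least $w\ge a$ for which such a $b\le w$ exists. Let $\Theta(e,w)$ state that $w=w(e,a)$ for some $a\le w$.

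This is a bounded formula, and $\{w:\Theta(e,w)\}$ is finite exactly when $W_e$ is finite. Take $\Pi$ and $h$ from the Fact. In the shifted variables $e'=e+z_*$ and $v_j'=v_j+z_*$, write $\Pi=\Pi_+-\Pi_-$, where $\Pi_\pm$ are non-zero polynomials with non-negative integer coefficients.

**The circuit.** A constant gate supplies $e'$. The circuit guesses $w_0,\dots,w_h$ and $v_1',\dots,v_l'$. It also has one guess for each monomial in $e',w_0,v_1',\dots,v_l'$ of degree between 2 and $\deg\Pi$. Its output is the conjunction of the following tests.

- **(a)** The comparisons $v_j'\ge z_*$.
- **(b)** Product tests checking each guessed monomial against a variable times a monomial of lower degree.
- **(c)** The comparisons $\Pi_+\ge\Pi_-$ and $\Pi_-\ge\Pi_+$ at $w=w_0$, with both sides computed by sum gates.
- **(d)** Growth tests on $(cw_{j-1},w_j)$ for $j\in[h]$, where $c=2+\lceil\log2\rceil$, and on $(8w_h,z_\Lambda)$.

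Let $I_e$ be the resulting instance. Only one coefficient of the circuit depends on $e$, and it does so linearly. This gives the claims about $N$, $d$ and the description length.

Appendix B.3 applies, uniformly in $e$, as soon as $\rho$ exceeds a constant and $\Lambda\ge e+z_*$. Call such penalties *large*. The circuit is orderly at every large penalty, so Lemma 1 applies. This proves part 3 for a suitable $c_0$.

**An accepted penalty is bounded in terms of a solution.** Suppose that a large $\rho$ is accepted. Tests (a)–(c) imply $\Theta(e,w_0)$. Tests (d) imply

$$
w_j\le\omega^{cw_{j-1}+2}\quad(j\in[h]),\qquad\Lambda\le\omega^{8w_h+2}.
$$

Thus $\rho\le\Psi(w_0)$ for a fixed function $\Psi$.

**Every large solution yields an accepted penalty.** Suppose that $\Theta(e,w)$ holds and $w\ge e+c_0$. Put $w_j=\exp_j(w)$ and $Z=w_h$. Take a zero of $\Pi(e,w,\cdot)$ with entries at most $\exp_{h-1}(w)$, and give every monomial its true value.

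If $c_0$ is large enough, all these guesses lie in $[z_*,Z]$. Lemma 6 provides a large $\rho\ge Z\ge w$ that produces them. Tests (a)–(c) then pass. Tests (d) pass because

$$
\log w_j=w_{j-1}\log2\le cw_{j-1}-2,\qquad\log z_\Lambda\le\log(\omega^{7Z}+5)\le8Z-2 .
$$

So this $\rho$ is accepted.

**Rejected penalties are unbounded.** The phase $\theta_j$ that defines the guess $w_0$ is at least $1/2$ on intervals of arbitrarily large penalties. On those intervals, $w_0=\mathcal O(1)$ by (15). The necessary condition $\rho\le\Psi(w_0)$ eventually fails there.

**Conclusion.** If $W_e$ is finite, the accepted large penalties form a bounded set. By Lemma 1, $\mathbf x_\rho\to\overline{\mathbf x}^-$ and $\rho_0<\infty$. If $W_e$ is infinite, both the accepted and the rejected penalties are unbounded. Then $\mathbf x_\rho$ accumulates at both $\overline{\mathbf x}^+$ and $\overline{\mathbf x}^-$, and $\rho_0=\infty$. This proves part 1.

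If $a\in W_e$ and $a\ge e+c_0$, then some large $\rho\ge w(e,a)\ge a$ is accepted and some larger one is rejected. This proves part 2. ∎

*Proof of Corollary 1.* The set $\{e:W_e\text{ is finite}\}$ is $\Sigma_2^0$-complete (Soare, 1987), so part 1 of Theorem 2 gives the first claim.

Suppose that an algorithm bounds $\rho_0$ whenever it is finite. By Kleene's recursion theorem, there is a machine $e$ that runs this algorithm on $I_e$ and, if it returns $b$, enumerates the single number $\lceil|b|\rceil+e+c_0+1$. The set $W_e$ has at most one element, so $\rho_0$ is finite for $I_e$. The algorithm must then return some $b\ge\rho_0$. Part 2 gives $\rho_0>b$, a contradiction. ∎

**Remark 8.** For a fixed history of labels, $h_r(t)$ in (7) is a polynomial in $1/\rho$ with rational coefficients. Its constant term $c_r+c_r'-c_r''\omega^{-t}$ is negative for every gate we use, so ties occur only at algebraic $\rho$. The accepted and rejected penalties constructed above fill intervals. Theorem 2 therefore holds for every tie-breaking rule if the countable set of algebraic penalties is disregarded.
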